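\documentclass[11pt]{article}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\ctr}{ctr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\title{Wireless Aggregation with Power Control:\\ Order-Optimal Rate and Latency on Every Pointset in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor network that repeatedly aggregates its readings should do so often and with little delay. We determine how far these two goals are compatible, up to constant factors, on \emph{each individual} set of $n$ nodes in the plane. We use the physical interference model with path-loss exponent $\alpha>2$ and centralized, unbounded power control. Each packet carries data from a single frame of readings.

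For a given $\rho\le1$, we compute in expected polynomial time a schedule of rate $\Omega(\rho)$ whose latency is at most a constant times that of every schedule of rate $\rho$ on the same nodes. Different frames may use different trees. If all frames must use one tree, the same latency bound is attained with a period of $O(1/\rho+\log^*n)$ slots.

The latency is always $O(X^\rho\log n)$, where $X=\max\{1,\min\{n,\log\Delta\}/\log n\}$ and $\Delta$ is the ratio of the largest to the smallest distance. In the worst case, this is tight up to constant factors in the rate and the latency. In particular, when $\Delta$ is polynomial in $n$, constant rate and latency $O(\log n)$ are achieved together. The schedules of Halld\'orsson and Tonoyan guarantee rate $\Omega(1/\log^*\Delta)$, and their latency can be linear.
\end{abstract}

\section{Introduction}

Suppose that the nodes of a wireless network take readings at regular intervals, and that a sink has to learn the sum or the maximum of each \emph{frame} of simultaneous readings. Partial results can be merged on the way, so a frame is collected by sending one packet over each link of a spanning tree. Interference limits which links can share a time slot. A schedule is judged by its \emph{rate}, the number of frames handled per slot, and by its \emph{latency}, the time from taking a frame until the sink knows the result.

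Two examples on the line show what is at stake. On the points $1,2,\dots,n$, passing data from neighbor to neighbor gives constant rate and linear latency. Longer links reduce the latency, and they need not hurt the rate: with suitable powers, a short link can operate near the middle of a long one. On the points $2,4,\dots,2^n$, the minimum spanning tree (MST) is again a path, but now only a constant number of the links passing over any one point can be active together. Here shortcuts are paid for in rate. The best compromise thus depends on the geometry, and a network may combine both kinds of behavior at many scales.

Halld\'orsson and Tonoyan~\cite{HT17} proved that the MST of any pointset in the plane can be colored with $O(\log^*\Delta)$ slots under power control, which gives rate $\Omega(1/\log^*\Delta)$. They showed this to be tight for the MST, and asked which trade-offs between rate and delay are possible.

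\paragraph*{Our Contribution}
We answer this question, up to constant factors, for every pointset in the plane under global power control. Let $\Delta$ be the ratio of the largest to the smallest distance between nodes, and put
\begin{equation}\label{E:X}
X=\max\Big\{1,\frac{\min\{n,\log\Delta\}}{\log n}\Big\}.
\end{equation}
\begin{itemize}
\item \emph{Every instance.} If any schedule has rate $\rho$ and latency $L$ on the given nodes, our algorithm finds one with rate $\Omega(\rho)$ and latency $O(L)$. The tree may change from frame to frame.
\item \emph{The worst case.} For every $\rho\le1$, rate $\Omega(\rho)$ is attained with latency $O(X^\rho\log n)$. On some instances, rate $\rho$ requires latency $\Omega(X^{\delta\rho}\log n)$, for a constant $\delta>0$. Hence constant rate with latency $O(\log n)$ can be guaranteed precisely when $\Delta$ is bounded by a polynomial in $n$.
\item \emph{One tree.} Both upper bounds on the latency are also attained by a single tree with a periodic coloring of $O(1/\rho+\log^*n)$ slots, which is the kind of schedule used in~\cite{HT17}.
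\end{itemize}
For polynomial $\Delta$, the guarantees compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Rate & Latency\\
\hline
Halld\'orsson and Mitra~\cite{HM12} & $\Omega(1/\log n)$ & $O(\log n)$\\
Halld\'orsson and Tonoyan~\cite{HT17} & $\Omega(1/\log^*n)$ & can be $\Omega(n)$\\
This paper, one tree & $\Omega(1/\log^*n)$ & $O(\log n)$\\
This paper, varying trees & $\Omega(1)$ & $O(\log n)$\\
\hline
\end{tabular}
\end{center}

The main obstacle is that a link crossing many scales needs a quiet zone at each of them, and zones of different links can pile up. For shortcuts, we prevent this by making a zone deeper when it concerns fewer nodes, and by letting no shortcut skip a part of another zone. The depths then telescope, and the restriction adds only $O(\log n)$ hops to any route.

\paragraph*{Related Work}
Aggregation rates of random networks were studied by Giridhar and Kumar~\cite{GK05}. For arbitrary placements in the physical model, Moscibroda and Wattenhofer~\cite{MW06} connected the nodes in $O(\log^4n)$ slots. Later bounds were $O(\log^2n)$~\cite{M07}, $O(\log n)$~\cite{HM12} and $O(\log^*\Delta)$~\cite{HT17}. The last one also holds with $\Delta$ replaced by the ratio of link lengths in the MST, which can be smaller. For a single frame, latency $O(\log^3n)$~\cite{LWHL14} was improved to the optimal $O(\log n)$ in~\cite{HM12}. More recent papers treat restricted sets of available links~\cite{HKMT18} and energy use in graph-based radio networks~\cite{CG26}. We know of no earlier constant-factor approximation of rate and latency together in the physical model.

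Trade-offs between hop count and load on a path are well known from virtual path layouts~\cite{GCZ96,KKP95} and from low-light trees~\cite{DES10}. Our layered shortcuts, and the counting in Section~\ref{S:worst}, are of that type. We also borrow net-trees~\cite{HPM06}, heavy paths~\cite{ST83}, splitting at weighted medians~\cite{Meh75}, the assignment of distinct representatives to clusters~\cite{ADMSS95}, and delay sequences~\cite{U84}. Proposition~\ref{P:batch} is an analogue of the congestion-plus-dilation theorem~\cite{LMR94}. The powers are those of Kesselheim~\cite{K11}, and the use of slowly growing separation to ensure feasibility comes from~\cite{HT15a}.

\paragraph*{Roadmap.}
Section~\ref{S:model} fixes the model. Section~\ref{S:protocol} states the main theorem and constructs the schedules. Section~\ref{S:lower} contains the lower bounds, and Section~\ref{S:one} treats a single tree. The power assignment is verified in the appendix.

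\section{Model and Problem}\label{S:model}

\paragraph*{Network and Links}
The input is a set $R$ of $n\ge2$ points in the Euclidean plane, one of which is the sink. We call $\Delta$ the \emph{diversity} of $R$. A link has a sender and a receiver in $R$. For links $i,j$, let $d_{ij}$ be the distance from the sender of $i$ to the receiver of $j$, let $l_i=d_{ii}$, and let $d(i,j)$ be the least distance between an endpoint of $i$ and an endpoint of $j$.

\paragraph*{Feasibility}
Fix $\alpha>2$, $\beta>0$ and a noise level $N\ge0$. A family $S$ of links is \emph{feasible} if no two share an endpoint (which is automatic for $\beta>1$) and there are powers $P_i>0$ with
\[
\frac{P_i}{l_i^\alpha}\ge\beta\Big(N+\sum_{j\in S\setminus\{i\}}\frac{P_j}{d_{ji}^\alpha}\Big)\qquad\text{for all }i\in S.
\]
This is global power control, with no upper limit on the powers. Hidden constants depend only on $\alpha$ and $\beta$, and logarithms are binary. Polynomial time means polynomially many real arithmetic operations in $n$ and $\log\Delta$.

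\paragraph*{Aggregation schedules, rate and latency}
In a schedule of \emph{rate} $\rho$, frame $f=1,2,\dots$ is released at time $\lceil f/\rho\rceil$. The frame is given a spanning tree of $R$ directed towards the sink. Each link of this tree gets a slot after the release, and after the slots of the links entering its sender. The links that get the same slot, taken over all frames, must be feasible. Thus a packet serves one frame. The schedule has \emph{latency} $L$ if every frame is finished within $L$ slots of its release.

Let $L^*(\rho)$ be the least latency of a schedule of rate $\rho$ on the given instance, or $\infty$ if there is no such schedule. Every schedule has $\rho\le1$, since the sink receives at most one packet per slot. It also has $L\ge\log n$, since the number of nodes holding data of a frame can at most halve in a slot.

A \emph{coloring schedule of length $P$} uses the same tree for all frames, with the slots shifted by $P$ from one frame to the next. It partitions the tree into $P$ feasible sets and has rate $1/P$.

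\section{Aggregation Protocol}\label{S:protocol}

We cluster $R$ hierarchically and describe a system of shortcuts in the hierarchy by a combinatorial object, called a \emph{plan}. A plan has a \emph{rank} $c$ and a \emph{length} $h$. We establish three facts.
\begin{enumerate}
\item \emph{Tractability}: a shortest plan of rank at most $c$ can be found efficiently (Lemma~\ref{L:compute}).
\item \emph{Sufficiency}: a plan yields rate $\Omega(1/(c+1))$ and latency $O(h)$ (Proposition~\ref{P:batch}).
\item \emph{Necessity}: a schedule of rate $\rho$ and latency $L$ yields a plan of rank $O(1/\rho)$ and length $O(L)$ (Proposition~\ref{P:converse}).
\end{enumerate}

\begin{theorem}\label{T:main}
Let $R$ be a set of $n$ points in the plane with a given sink, let $0<\rho\le1$, and put $\Lambda=\min\{L^*(\rho),\,X^\rho\log n\}$. With $\alpha>2$ and global power control, one can compute
\begin{enumerate}
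\item[(a)] in expected polynomial time, a periodic schedule of rate $\Omega(\rho)$ and latency $O(\Lambda)$;
\item[(b)] in deterministic polynomial time, a single spanning tree with a coloring schedule of length $O(1/\rho+\log^*n)$ and latency $O(\Lambda)$.
\end{enumerate}
\end{theorem}

Take $\rho=1$, and recall that uniformly random points in a square or a disk have polynomial diversity with high probability (see~\cite{HT17}).

\begin{corollary}\label{C:poly}
With global power control and varying trees, every pointset in the plane has a schedule of constant rate and latency $O(\log n+\log\Delta)$. If $\Delta\le n^{O(1)}$, and hence with high probability for such random points, both the rate and the latency are optimal up to constant factors.
\end{corollary}

\subsection{Relevant Issues}

\paragraph*{The choice of trees}
The theorem is not a statement about the MST, whose depth can be $n-1$. The schedules in~\cite{HT17} use links that together form an acyclic digraph. Part (b) meets this requirement, whereas the union of the trees in part (a) may have cycles. In both parts, the benchmark $L^*(\rho)$ is allowed to use arbitrary trees.

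\paragraph*{A fixed number of frames}
Suppose that $k$ frames are available at once and can be aggregated in $B$ slots. Proposition~\ref{P:converse} gives a plan of rank $O(B/k)$ and length $O(B)$, and Proposition~\ref{P:batch} turns such a plan into a schedule with $O(B)$ slots. Trying all ranks therefore approximates the least completion time within a constant factor.

\paragraph*{Oblivious power}
For $\beta>1$ and $2<\alpha<6$, any feasible set splits into $O(\log\log\Delta)$ sets that are feasible with powers proportional to $l_i^{\tau\alpha}$, for a fixed $\tau\in(0,1)$~\cite{HT15b}. In that range, our schedules carry over to such powers at the loss of this factor in rate and in latency. We do not claim that the resulting latency is optimal.

\subsection{Cells and Plans}

\paragraph*{Cells}
Scale $R$ so that the smallest distance is $8$, and let $r_s=32^s$. At level $0$, each point is a \emph{cell} and is its own \emph{center}. To form level $s\ge1$, scan the cells of level $s-1$ by non-increasing cardinality, with ties going to the lexicographically smaller center. Keep a center if it is farther than $r_s$ from all centers kept so far. Then merge each cell into the cell whose kept center is nearest to its own center. Stop when one cell remains. The following hold at level $s$.
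\begin{enumerate}
\item[(C1)] Centers are more than $r_s$ apart. So a disk of radius $O(32^jr_s)$, $j\ge0$, contains $O(32^{2j})$ of them.
\item[(C2)] Each point is within $r_1+\dots+r_s\le\frac{32}{31}r_s$ of the center of its cell.
\item[(C3)] A point within $r_s/4$ of a center belongs to the cell of that center.
\end{enumerate}
For (C3), note that the point's center at level $s-1$ is within $r_s/4+r_s/31<r_s/2$ of the given center.

The distinct cells, ordered by inclusion, form the \emph{cell tree}. Its root is $R$ and its leaves are the singletons. For a cell $v$, let $\ctr(v)$ be its center, let $\lev(v)$ be the first level at which it occurs, and put $r(v)=r_{\lev(v)}$. The children of a non-leaf $v$ are cells at level $\lev(v)-1$. One of them, the \emph{center child}, has the same center as $v$. The others are \emph{side children}; there is at least one, and there are $O(1)$. A downward step in the tree is accordingly a center step or a side step. A \emph{chain} is a maximal path of center steps. The chains partition the cells, and we number the positions in a chain from its top, starting with $1$.

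\begin{lemma}\label{L:chains}
A path from the root to a leaf has $O(X\log n)$ cells and meets $O(\log n)$ chains.
\end{lemma}
\begin{proof}
The path has at most $n$ cells, and there are $O(1+\log\Delta)$ levels. This gives the first bound.

Let $\{y\}$ be the leaf, and let $B_s$ be the set of points within $r_s$ of $y$. Suppose that $|B_{s+3}\setminus B_s|<|B_s|/26$. We show that the cell of $y$ has the same center at levels $s+1$ and $s+2$.

Call a cell at level $s$ \emph{inner} if it meets $B_s$. The inner centers lie within $\frac{63}{31}r_s$ of $y$, so there are at most $26$ of them by an area count. Hence some inner cell has at least $|B_s|/26$ points. Let $x$ be the center of the first inner cell in the scan. A non-inner cell with center within $r_{s+1}$ of $x$ lies in $B_{s+3}\setminus B_s$, so it is smaller and is scanned later. Thus $x$ is kept at level $s+1$. All of $B_s$ is within $4r_s$ of $x$, and so belongs to its new cell by (C3). Any other cell at level $s+1$ with center within $r_{s+2}$ of $x$ again lies in $B_{s+3}\setminus B_s$. So $x$ is kept at level $s+2$ as well.

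The product of $|B_{s+3}|/|B_s|$ over all $s$ is at most $n^3$. The center therefore changes at most $1+3\log_{27/26}n$ times.
\end{proof}

For a point $y$, we write $A_1,\dots,A_m$ for the chains met on the way from the root to $\{y\}$. The \emph{exit cell} $z_i$ is the lowest cell of $A_i$ containing $y$, and $t_i$ is its position.

\paragraph*{Shadows}
The \emph{weight} $\wt(z)$ of a cell is the number of its points outside its center child; a leaf has weight $1$. If $u$ is the top of the chain $A$ of $z$, put
\[
\varphi(z)=\log\frac{2|u|}{\wt(z)}\ge1.
\]
The weights in $A$ sum to $|u|$, and $\wt(z_i)$ is at least the cardinality of the top of $A_{i+1}$. Hence
\begin{equation}\label{E:phi}
\sum_{z\in A}2^{-\varphi(z)}=\frac12,\qquad\sum_{i=1}^m\varphi(z_i)\le m+\log n=O(\log n).
\end{equation}

Let $\gamma$ be a large integer constant, to be fixed in Lemma~\ref{L:feasible}. The \emph{shadow} of $z$ consists of $z$ and of those cells in the subtrees of its side children that are at most $\gamma\varphi(z)$ steps below $z$. A cell is \emph{shaded} if it is in the shadow of another cell. A cell containing $y$ can be shaded only by an exit cell of $y$. So by~\eqref{E:phi},
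\begin{equation}\label{E:shaded}
\text{every path from the root to a leaf has $O(\log n)$ shaded cells.}
\end{equation}

\paragraph*{Plans}
A \emph{plan} chooses all cells of each chain, in rounds $0,1,2,\dots$. A \emph{gap} of round $j$ is a maximal interval of the chain none of whose cells was chosen before round $j$. In particular, the whole chain is the gap of round $0$. There are two rules:
\begin{itemize}
\item in each round, the first and last cells of every gap are chosen, and possibly others;
\item all shaded cells are chosen in round $0$.
\end{itemize}
The \emph{rank} of a cell is the round in which it is chosen. The rank of the plan is the largest rank of a cell. For $j\le\rank(z)$, let $G_j(z)$ be the gap of round $j$ containing $z$. Let $a_j$ and $a'_j$ count the cells chosen from it in round $j$ that are strictly above and strictly below $z$, respectively. Define
\begin{equation}\label{E:cost}
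\cost(z)=(1+a_0)+\sum_{j=1}^{\rank(z)}\big(1+\min\{a_j,a'_j\}\big).
\end{equation}
The \emph{length} of the plan is the maximum of $\sum_i\cost(z_i)$ over all points $y$.

A plan gives each cell other than the root one outgoing \emph{arc}. The top of a chain points to its parent in the cell tree; this arc is a \emph{connector}. Any other cell of rank $0$ points to the nearest cell of rank $0$ above it. Now let $v_1,\dots,v_q$ be the cells chosen from a gap in a round $j\ge1$, from top to bottom. Let $v_0$ and $v_{q+1}$ be the two \emph{outer neighbors} of the gap in the chain. By the first rule, they are consecutive among the cells chosen from one gap in round $j-1$. The cell $v_i$ points to $v_{i-1}$ if $i\le(q+1)/2$, and to $v_{i+1}$ otherwise.

The arcs form a tree directed towards the root. The \emph{route} of $y$ is the path of arcs from $\{y\}$ to the root, and it passes through all exit cells of $y$. Every cell is an exit cell of some point, so every arc lies on a route. The \emph{apex} of an arc is its higher end in the cell tree, and the arc \emph{belongs} to the chain of its apex. An arc \emph{jumps over} the cells of the chain strictly between its ends.

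\begin{lemma}\label{L:arcs}
Consider a plan of length $h$.
\begin{enumerate}
\item[(i)] Each cell is an end of at most $\kappa$ arcs, for an absolute constant $\kappa$.
\item[(ii)] At most $\rank(z)$ arcs jump over $z$. If the path of arcs from $z$ to the top of its chain visits $w$, then every arc that jumps over $w$ also jumps over $z$.
\item[(iii)] Each route has at most $h$ arcs. In particular, $h=\Omega(\log n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
An arc inside a chain joins two adjacent cells, or two cells that are consecutive among those chosen from one gap. So a cell is an end of at most four such arcs, and of $O(1)$ connectors. This proves (i).

An arc that jumps over $z$ joins the outer neighbors of $G_j(z)$ for some $1\le j\le\rank(z)$. The path from $z$ moves among the cells chosen from $G_j(z)$, for $j=\rank(z),\dots,0$ in turn. If it visits $w$, then every gap containing $w$ therefore contains $z$. This proves (ii).

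In $G_j(z)$, the path starts at $z$, or at the nearest chosen cell above or below $z$. For $j\ge1$ it leaves the gap after at most $1+\min\{a_j,a'_j\}$ arcs. For $j=0$ it uses at most $a_0$ arcs and a connector. This bounds the routes, and (i) then gives $n\le\kappa^h$.
\end{proof}

A \emph{median} of a gap is a cell that has at most half of the gap's weight strictly on either side. If a median of every gap is chosen, then the gap weights halve in each round, and so
\begin{equation}\label{E:median}
\rank(z)+1\le\varphi(z)\qquad\text{for all }z.
\end{equation}

\begin{lemma}\label{L:compute}
For each integer $c\ge1$, a shortest plan of rank at most $c$ can be computed in polynomial time. Its length is $O(X^{1/c}\log n)$.
\end{lemma}
\begin{proof}
Let $b=\lceil X^{1/c}\rceil$. In round $j\le c$, choose from each gap the cells required by the rules, a median, and the cells whose position is divisible by $b^{c-j}$. All cells are chosen by round $c$. For $j\ge1$, a gap has no position divisible by $b^{c-j+1}$, so at most $b+2$ cells are chosen from it. By~\eqref{E:median}, $\cost(z_i)$ is at most $t_i/X+(b+3)\varphi(z_i)$ plus the number of shaded cells above $z_i$ in $A_i$. Summing with Lemma~\ref{L:chains}, \eqref{E:phi} and~\eqref{E:shaded} gives length $O(b\log n)$.

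To find a shortest plan, we may assume $c\le n$. Treat the chains from the bottom up. Let $H(z)$ be the largest optimal length among the subtrees of the side children of $z$, and $0$ for a leaf. In a chain, we must minimize $\max_z(\cost(z)+H(z))$.

For an interval $G$ and $j\ge1$, suppose that $G$ is a gap of round $j$. Let $\Phi_j(G)$ be the least possible value of this maximum over $z\in G$, counting only the terms of~\eqref{E:cost} from round $j$ on. Set $\Phi_j(\emptyset)=-\infty$, and $\Phi_{c+1}(G)=\infty$ for $G\ne\emptyset$. If $v_1,\dots,v_q$ are chosen from $G$, and $G^i$ is the interval strictly between $v_i$ and $v_{i+1}$, the best value is the largest of the numbers
\[
\min\{i,q+1-i\}+H(v_i)\qquad\text{and}\qquad1+\min\{i,q-i\}+\Phi_{j+1}(G^i).
\]
For fixed $q$, minimizing it is a bottleneck path problem on the pairs $(i,v_i)$. Round $0$ is handled in the same way, with the numbers $i+H(v_i)$ and $1+i+\Phi_1(G^i)$, and with no shaded cell allowed in any $G^i$.
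\end{proof}

\subsection{From Arcs to Feasible Links}

The data of a cell must be stored at one of its points. A \emph{descent} from a non-leaf cell $v$ is a downward path $u_1,u_2,\dots$ that starts at a fixed side child $u_1$ of $v$ and ends at a leaf. We require that $v,u_1,u_2,\dots$ has no two consecutive side steps. The point in the final leaf is the \emph{host} of $v$. A leaf has the empty descent and is hosted by its own point. The \emph{shadow} of a descent consists of the cells that are between $0$ and
\[
g(a)=\gamma\log(a+1)
\]
steps below $u_a$, for some $a$.

A \emph{transmission} is an arc together with a descent from each of its ends. Its link goes from the host of the tail to the host of the head, and is omitted if the two hosts coincide. The transmission \emph{blocks} all cells in the shadows of its two descents and in the shadows of the cells that it jumps over.

We use Kesselheim's criterion~\cite{K11} in the following form, proved in Appendix~\ref{S:power}.

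\begin{lemma}\label{L:power}
Let links $1,2,\dots$ have lengths $l_j\le\lambda_j$. If $\sum_{j>i}(\lambda_j/d(i,j))^\alpha\le\eta$ for every $i$, where $\eta=1/(8\cdot3^\alpha(\beta+1)^2)$, then the links are feasible.
\end{lemma}

\begin{lemma}\label{L:feasible}
If $\gamma$ is large enough, the arcs of any plan can be split into $O(1)$ classes with the following property. If a set of transmissions uses distinct arcs of one class, and none of them blocks the apex of another, then their links are feasible.
\end{lemma}
\begin{proof}
Call two arcs \emph{close} if an end of one is within $\gamma$ edges of the cell tree from an end of the other, or if their apexes $v,w$ satisfy
\[
|\lev(v)-\lev(w)|\le\gamma\quad\text{and}\quad d(\ctr(v),\ctr(w))\le32^\gamma\max\{r(v),r(w)\}.
\]
By (C1) and Lemma~\ref{L:arcs}(i), each arc is close to $O(1)$ others. A greedy coloring gives $O(1)$ classes without close pairs.

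Order the given transmissions by non-increasing level of the apex. Their apexes are distinct. By (C2), a link with apex $w$ has length at most $\lambda=3r(w)$. Fix a transmission, with apex $v$, and one of its two hosts $p$. By Lemma~\ref{L:power}, it suffices to show that
\begin{equation}\label{E:sum}
\sum_w\big(r(w)/d(p,w)\big)^\alpha
\end{equation}
tends to $0$ uniformly as $\gamma\to\infty$, where $w$ ranges over the apexes of the later transmissions. The constants in the rest of this proof do not depend on $\gamma$.

Let $\pi$ be the path from $v$ to $\{p\}$ in the cell tree. After its first step, it has no two consecutive side steps. We claim that every $z\ne v$ on $\pi$, with parent $z^+$, satisfies
\begin{equation}\label{E:deep}
d(p,R\setminus z)\ge\frac{r(z^+)}{5\cdot32^2}.
\end{equation}
Let $s=\lev(z^+)-1$, so that $z$ is a cell at level $s$. Suppose first that $z$ is a leaf, or that $\pi$ leaves $z$ by a center step, or that $\lev(z)<s$. Then $d(p,\ctr(z))\le r_s/31$ by (C2), and (C3) gives $d(p,R\setminus z)\ge r_s/5$. Otherwise $\lev(z)=s$, and the next cell $z'$ on $\pi$ is a leaf or is left by a center step. The first case applies to $z'$ and gives $d(p,R\setminus z)\ge d(p,R\setminus z')\ge r_{s-1}/5$. This proves~\eqref{E:deep}.

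Each $w$ in~\eqref{E:sum} is either disjoint from $v$ or properly contained in it.

\emph{Cells disjoint from $v$.} Let $j=\lev(v)-\lev(w)$, and let $i\ge0$ be the least integer with $d(\ctr(v),\ctr(w))\le32^ir(v)$. The arcs are not close, so $i+j>\gamma$. We have $d(p,w)=\Omega(32^ir(v))$. For $i\le1$ this follows from~\eqref{E:deep} for the second cell of $\pi$, and for $i\ge2$ it follows from (C2). By (C1), there are $O(32^{2(i+j)})$ cells with given $i$ and $j$. Their total contribution is $O\big(\sum_{i+j>\gamma}32^{-(\alpha-2)(i+j)}\big)$, which tends to $0$.

\emph{Cells inside $v$.} Let $z$ be the lowest cell of $\pi$ containing $w$. Put $\gamma_z=\gamma\varphi(z)$ if the arc jumps over $z$, and $\gamma_z=g(a)$ if $z$ is the $a$-th cell of the descent to $p$. Otherwise $z$ is an end of the arc, and we put $\gamma_z=\gamma$. Since $w$ is not blocked and the arcs are not close, $w$ is more than $\gamma_z$ steps below $z$. So $j=\lev(z)-\lev(w)>\gamma_z$. Also, $w$ is disjoint from the next cell of $\pi$, so $d(p,w)=\Omega(r(z))$ by~\eqref{E:deep}. There are $O(32^{2j})$ cells with given $z$ and $j$. With $\nu=5(\alpha-2)\gamma$, the total contribution is thus at most a constant times
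\[
\sum_{z\in\pi}32^{-(\alpha-2)\gamma_z}\le2\cdot2^{-\nu}+\sum_{z\in A}2^{-\nu\varphi(z)}+\sum_{a\ge1}(a+1)^{-\nu},
\]
where $A$ is the chain of $v$. For $\nu\ge1$, the middle sum is at most $2^{-\nu}$ by~\eqref{E:phi}. The bound tends to $0$.
\end{proof}

We \emph{list} the arcs as follows. Order the chains so that each comes after the chain containing the parent of its top. For each chain in turn, list its internal arcs by non-decreasing rank of the tail, and then the connectors that belong to it. Let $e^+$ denote the arc leaving the head of $e$, if there is one. Inside a chain, the head of an arc has rank at most that of its tail, so ties can be broken in such a way that $e^+$ always precedes $e$.

We say that an arc blocks $w$ \emph{by a jump} if $w$ is in the shadow of a cell that it jumps over. The second part of the next lemma is the reason for giving shaded cells rank $0$.

\begin{lemma}\label{L:block}
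Consider a plan of rank $c$ and length $h$.
\begin{enumerate}
\item[(i)] If a transmission on $e$ blocks the apex of $e'$, then $e$ precedes $e'$. The shadow of a descent from $v$ meets only chains that come after the chain of $v$.
\item[(ii)] Fix a point $y$, and let $F_i$ be the set of arcs jumping over its exit cell $z_i$. Then $|F_i|\le c$ and $\sum_i|F_i|\le h$. There are intervals $I_i\subseteq\{1,\dots,m\}$, with no index in more than two of them, such that the following holds. If $e'$ is on the route of $y$ and belongs to $A_j$, and $e$ blocks the apex of $e'$ by a jump, then $e\in F_i$ for some $i$ with $j\in I_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The shadow of a descent from $v$ lies in the subtree of a side child of $v$. The arcs with an end at $v$ belong to the chain of $v$ or to an earlier chain. This settles descents. Similarly, if $e$ jumps over $z$, the shadow of $z$ lies in later chains, except for $z$ itself. An arc with apex $z$ is a connector, or its tail has rank at least $\rank(z)$. Both ends of $e$ have smaller rank, so $e$ comes first.

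(ii) The size bounds follow from $|F_i|\le\rank(z_i)\le\cost(z_i)$. If $\rank(z_i)=0$, let $I_i$ be empty. Otherwise let $I_i$ run from $i$ to the next index whose exit cell has positive rank, both included, or to $m$ if there is no such index.

Let $w\in A_j$ be the apex of $e'$. Suppose that $e$ jumps over $z$ and that $w$ is in the shadow of $z$. If $z=w$, then $e\in F_j$ by Lemma~\ref{L:arcs}(ii); so $\rank(z_j)>0$ and $j\in I_j$. Otherwise $z=z_i$ for some $i<j$, and $\rank(z_i)>0$. The exit cells $z_{i+1},\dots,z_{j-1}$ lie between $z$ and $w$ in the cell tree. They are therefore shaded and have rank $0$, so $j\in I_i$.
\end{proof}

\subsection{Proof of the Scheduling Bound}

\begin{proposition}\label{P:batch}
Given a plan of rank $c$ and length $h$, any $k$ frames that are available at once can be aggregated in $O(k(c+1)+h)$ slots. The schedule is found in expected time polynomial in $n$, $\log\Delta$ and $k$.
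\end{proposition}
\begin{proof}
\emph{Hosts.} For each cell $v$ and frame $f$, choose a descent independently. After a side step it takes the center step. After a center step it tosses a fair coin between the center child and the fixed side child. All arcs with an end at $v$ use this descent for frame $f$.

Let $\sigma(v,w)$ be the probability that $w$ is in the shadow of a descent from $v$. At least $(a-2)/2$ of the first $a$ steps are coin tosses, so a given cell is the $a$-th cell of the descent with probability at most $2^{1-a/2}$. For that cell to put $w$ in the shadow, it must be one of the at most $g(a)+1$ lowest cells containing $w$, and then $v$ is determined. Hence, for every $w$,
\begin{equation}\label{E:sigma}
\sum_v\sigma(v,w)\le\sum_{a\ge1}(g(a)+1)2^{1-a/2}=:C_1=O(1).
\end{equation}

\emph{Times.} We assign \emph{steps} in reverse time, from the root outwards. Let $C\ge8$ be a large integer constant, and put
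\[
Q=C(c+1),\qquad T=C(kQ+h).
\]
Treat the arcs in list order and, for each arc, the frames in order. The \emph{ready time} of $(e,f)$ is the larger of $\tau(e^+,f)+1$ and $\tau(e,f-1)+Q$. A term that does not exist is omitted, and the ready time is $1$ if neither exists. Let $\tau(e,f)$ be the first step, from the ready time on, in which no transmission blocks the apex of $e$. By Lemma~\ref{L:block}(i), all transmissions that could do so already have their steps. Note that an arc is used at most $1+T'/Q$ times in any $T'$ consecutive steps. We show that with probability at least $1/2$, all assigned steps are below $T$.

\emph{Delay sequences.} Suppose that $\tau(e,f)\ge T$. Go back from $(e,f)$ to a pair that determined its ready time, and repeat until the ready time is $1$. Read the resulting sequence forwards. Assign to each pair the steps from its ready time up to, but not including, the ready time of the next pair; the last pair gets the steps up to $\tau(e,f)$.

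The first $T$ steps now describe a \emph{trace}: a walk that starts at the root end of some route and, in each step, stays on its arc or moves to the next arc of that route. There are at most $n2^T$ traces. Let $w_\theta$ be the apex of the arc of the trace in step $\theta$. The sequence changes arc fewer than $h$ times and frame fewer than $k$ times. Apart from at most $h+kQ=T/C$ steps, the current pair is ready and still waiting, so $w_\theta$ is blocked in step $\theta$.

Apply Lemma~\ref{L:block}(ii) to the route. The trace is on arcs belonging to the chains $A_j$, $j\in I_i$, for some $T_i$ consecutive steps, and $\sum_iT_i\le2T$. The number of steps in which $w_\theta$ is blocked by a jump is thus at most
\[
\sum_i|F_i|(1+T_i/Q)\le h+2cT/Q\le3T/C.
\]
So in at least $T/2$ steps $\theta$, the cell $w_\theta$ is in the shadow of a descent that is used in step $\theta$.

\emph{A fixed trace.} Fix any trace, independently of the random choices. Let $Y_{v,f}$ be the number of arcs $e$ with an end at $v$ such that $\theta=\tau(e,f)\le T$ and $w_\theta$ is in the shadow of the descent $(v,f)$. This is an integer between $0$ and $\kappa$.

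Reveal the descents one at a time, in the order of the chains of their starting cells $v$. By Lemma~\ref{L:block}(i) and induction, the steps of all arcs belonging to a chain are determined by the descents from cells of strictly earlier chains. So the steps of all arcs with an end at $v$ are known before the descent $(v,f)$ is revealed. The conditional expectation of $Y_{v,f}$ is therefore
\[
\mu_{v,f}=\sum_e\sigma(v,w_{\tau(e,f)}),
\]
summed over the arcs $e$ with an end at $v$ and $\tau(e,f)\le T$. If the trace stays on one arc for $T'$ steps, these steps contribute at most $\kappa C_1(1+T'/Q)$ to $\sum_{v,f}\mu_{v,f}$, by~\eqref{E:sigma}. Hence, for every outcome,
\[
\sum_{v,f}\mu_{v,f}\le\kappa C_1(h+T/Q)\le2\kappa C_1T/C.
\]
We have $2^{8Y_{v,f}}\le1+2^{8\kappa}Y_{v,f}$, so the partial products of $2^{8Y_{v,f}}\exp(-2^{8\kappa}\mu_{v,f})$ form a supermartingale. Put $Y=\sum_{v,f}Y_{v,f}$. For large $C$ we get $\mathbb E\,2^{8Y}\le2^T$, and so $\Pr[Y\ge T/2]\le2^{-3T}$.

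By a union bound over the traces, some $\tau(e,f)$ reaches $T$ with probability at most $n2^{-2T}$. For large $C$ this is at most $1/2$, because $h=\Omega(\log n)$. We repeat the construction until it succeeds.

\emph{Slots and trees.} Reverse the order of the steps, and split each step into one slot per class of Lemma~\ref{L:feasible}. Every slot is then feasible. In $k$ final slots, send each frame from its host of the root to the sink. For each frame, every point now has a path to the sink with increasing slots, and every link lies on such a path. Delete the links sent by the sink, and keep only the last link of the frame sent by each other point. The receiver of a remaining link is the sink or sends later. So the remaining links form a spanning tree, scheduled in the required order. Deleting links preserves feasibility, and $O(T)+k$ slots are used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
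Compute a shortest plan of rank at most $\lceil C'/\rho\rceil$, for a large constant $C'$. Let $c$ be its rank and $h$ its length. Lemma~\ref{L:compute} and Proposition~\ref{P:converse} below give $h=O(\Lambda)$.

For (a), note that $c+1\le h$, and put $k=\lceil h/(c+1)\rceil$. Proposition~\ref{P:batch} handles $k$ frames in $B$ slots, where $k\le B=O(k(c+1))=O(h)$. Release one frame every $\lceil B/k\rceil$ slots, and start a batch whenever $k$ new frames have accumulated. The batches do not overlap. The rate is $\Omega(1/(c+1))=\Omega(\rho)$, and the latency is at most $k\lceil B/k\rceil+B\le3B$.

Part (b) follows by applying Proposition~\ref{P:one} below to the same plan.
\end{proof}

\section{Impossibility Results}\label{S:lower}

A general schedule need not respect the cells. It may use unrelated trees for different frames, and its paths may move back and forth between scales. We first show that on every instance this freedom is worth at most a constant factor. We then derive the worst-case bound by counting within plans.

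\subsection{Every Schedule Yields a Plan}

\begin{proposition}\label{P:converse}
Suppose that $k$ frames are aggregated in $B$ slots, each along a tree of depth at most $L$. Then there is a plan of rank $O(B/k)$ and length at most $4L+O(\log n)$. Consequently, a schedule of rate $\rho$ and latency $L$ yields a plan of rank $O(1/\rho)$ and length $O(L)$.
\end{proposition}
\begin{proof}
The last statement follows from the first: for large $k$, the first $k$ frames finish within $2k/\rho$ slots, and $L\ge\log n$.

Fix a chain $u_1\supset u_2\supset\cdots$ with center $x$. The \emph{position} of a point is the number of cells of this chain that contain it. A link \emph{spans} an interval of the chain if one endpoint has a position smaller than all positions in the interval, and the other has a position larger than all of them.

\emph{A feasible set has $O(1)$ links spanning a given cell $u_t$.} Each such link has an inner endpoint in $u_{t+1}$, within $r(u_t)/31$ of $x$ by (C2). Its other endpoint is outside $u_t$, farther than $r(u_t)/4$ from $x$ by (C3). The distance between any two inner endpoints is thus less than the length of any of these links. Among the links whose sender is inner, let $i$ have the least power. Any other such link $j$ has $d_{ji}\le2l_i$. Among the links whose receiver is inner, let $i$ have the least received signal $P_i/l_i^\alpha$. Any other such link $j$ has $d_{ji}\le2l_j$. In both cases $P_j/d_{ji}^\alpha\ge2^{-\alpha}P_i/l_i^\alpha$. So each of the two kinds has at most $1+2^\alpha/\beta$ links.

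Pick one of the $k$ frames uniformly at random. For a nonempty interval $I$, let $\omega(I)$ be the expected number of links of its tree that span $I$. We have shown that $\omega(I)=O(B/k)$. Enlarging $I$ cannot increase $\omega(I)$.

\emph{The plan.} We maintain that every gap $G$ of round $j$ has $\omega(G)\ge j/4$. Scan $G$ from the top and cut it into \emph{blocks}, closing the current block $I$ as soon as $\omega(I)<(j+1)/4$. An unclosed remainder may be left at the end. Choose the last cell of each block, a median of $G$, and the cells required by the rules. Every new gap lies in a proper prefix of a block or in the remainder, so the invariant is kept. Hence the rank is $O(B/k)$, and~\eqref{E:median} holds.

Call a block $I$ of $G$ \emph{tight} if every link of the random tree that spans $I$ also spans $G$. Then
\begin{equation}\label{E:tight}
\Pr[I\text{ is not tight}]\le\omega(I)-\omega(G)<1/4.
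\end{equation}

\emph{The length.} Fix a point $y$ and one of its exit cells $z$. Let $b_0(z)$ be the number of blocks of round $0$ lying entirely above $z$. For $1\le j\le\rank(z)$, count the blocks of $G_j(z)$ entirely above $z$ and those entirely below $z$, and let $b_j(z)$ be the smaller count. Apart from shaded cells, the number of cells chosen on either side of $z$ exceeds the number of blocks on that side by at most $3$. So by~\eqref{E:median}, \eqref{E:phi} and~\eqref{E:shaded},
\begin{equation}\label{E:blocks}
\sum_i\cost(z_i)\le\sum_i\sum_jb_j(z_i)+O(\log n).
\end{equation}

Let $y'$ be a point in a different child of the root than $y$, and let $W$ be the path from $y$ to $y'$ in the random tree. It has at most $2L$ links. Say that $W$ \emph{visits} a block if one of its points has its position in the block. If $z$ is the top of its chain, it contributes nothing to the double sum in~\eqref{E:blocks}. Otherwise, in that chain, $W$ starts at the position of $z$ and ends at position $0$ or $1$.

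No link spans the whole chain, so $W$ visits every tight block of round $0$ above $z$. By~\eqref{E:tight}, it visits at least $b_0(z)/2$ of these blocks in expectation.

For $j\ge1$, the gap $G_j(z)$ does not contain position $1$, so $W$ leaves it. Up to and including the first exit, each link of $W$ has an endpoint in this gap. It does not span the gap, and hence spans none of its tight blocks. So $W$ visits every tight block on the side of $z$ through which it first leaves. Select in advance $b_j(z)$ blocks on each side of $z$. The number of selected blocks visited is at least $b_j(z)$ minus the number of selected blocks that are not tight. By~\eqref{E:tight}, its expectation is at least $b_j(z)/2$.

All these visits are made by distinct points other than $y$. Within a chain, the blocks counted in round $j$ avoid both $z$ and $G_{j+1}(z)$, so all counted blocks are disjoint. A point that visits a counted block of $A_i$ lies in the top of $A_i$, but not in the top of $A_{i+1}$, all of whose points have the position of $z_i$. So no point is counted for two chains. It follows that $\frac12\sum_{i,j}b_j(z_i)\le2L$, and~\eqref{E:blocks} completes the proof.
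\end{proof}

\subsection{The Worst Case}\label{S:worst}

The bound $X^\rho\log n$ in Theorem~\ref{T:main} is non-decreasing in $n$ and $\Delta$, so it remains valid when these are only upper bounds. The following theorem matches it, up to constant factors in the rate and the latency.

\begin{theorem}\label{T:lower}
There is a constant $\delta>0$ with the following property. For all $n\ge2$ and $\Delta\ge n$, with $X$ given by~\eqref{E:X}, there is a set of at most $n$ points on the line, of diversity at most $\Delta$, on which every schedule of any rate $\rho$ has latency $\Omega(X^{\delta\rho}\log n)$.
\end{theorem}
\begin{proof}
If $X<10$, take $n$ equally spaced points and use $L\ge\log n$. Otherwise put $\ell=\lfloor X/5\rfloor\ge2$ and $J=\lfloor\log n/\log(\ell+1)\rfloor\ge1$. Define
\[
R_0=\{0\},\qquad R_{j+1}=R_j\cup\bigcup_{t=1}^{\ell}\big(R_j+r_{j\ell+t}/4\big),
\]
and let $R=R_J$. It has $(\ell+1)^J\in[\sqrt n,n]$ points. Its smallest distance is $8$, and $R_j$ has diameter at most $r_{j\ell}$. The diversity is therefore at most $2^{5J\ell}\le2^{X\log n}\le\Delta$.

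The cells at level $s=j\ell+t$, where $0\le t\le\ell$, are as follows. In each copy of $R_{j+1}$, the first $t+1$ copies of $R_j$ form one cell, and each other copy is a cell by itself. All centers are leftmost points. This holds by induction on $s$. When level $s$ is formed, with $t\ge1$, the only centers within $r_s$ of each other are the first two in each copy of $R_{j+1}$. The left one is kept, since its cell is at least as large. Thus, if a copy of $R_{j+1}$ is the top of a chain, each of the first $\ell$ cells of that chain has a copy of $R_j$ as its side child.

Consider a schedule of rate $\rho$ and latency $L$. Proposition~\ref{P:converse} gives a plan of length $O(L)$ with all ranks below some positive integer $q=O(1/\rho)$. A cell of a given chain is determined by the sequence of terms in~\eqref{E:cost}, together with the side on which each minimum is attained. There are at most $q$ terms, and they are positive integers. The number of cells of cost at most $D$ in the chain is therefore at most
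\[
\sum_{i=1}^q2^i\binom Di\le2^q\binom{D+q}q\le\big(2\mathrm e\,(1+D/q)\big)^q.
\]
Put $x=(\log\ell)/q$. Then one of the first $\ell$ cells has cost at least $q(2^x/(2\mathrm e)-1)$. Start at the root, move to the side child of such a cell, and repeat. This yields a point with $J$ exit cells of at least that cost.

We have $Jq=(J\log\ell)/x=\Omega((\log n)/x)$. If $x\ge5$, the length of the plan is thus $\Omega(2^x(\log n)/x)$, and so $L=\Omega(2^{x/2}\log n)$. If $x<5$, the same bound follows from $L\ge\log|R|\ge\frac12\log n$. Finally, $2^{x/2}=\ell^{1/(2q)}\ge(X/10)^{\delta\rho}$ for a suitable $\delta\in(0,1)$.
\end{proof}

\section{Is One Tree Enough?}\label{S:one}

A fixed tree with a fixed coloring is easier to operate than a sequence of trees. The only thing that changed between frames in Proposition~\ref{P:batch} was the choice of descents, together with the resulting times. Fixing them keeps the order of the latency and adds $O(\log^*n)$ slots to the period.

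\begin{proposition}\label{P:one}
From a plan of rank $c$ and length $h$, one can compute in polynomial time a spanning tree with a coloring schedule of length $O(c+\log^*n)$ and latency $O(h)$.
\end{proposition}
\begin{proof}
Let every descent take only center steps after its initial side step. Each arc now has a single transmission. A nonempty descent is a whole chain, and a chain is the descent of at most one cell.

Fix a point $y$, and let $E_i$ be the set of at most $\kappa$ arcs that have $A_i$ as a descent. Call $i$ \emph{live} at $j\ge i$ if $j=i$, or if the top of $A_j$ is at most $g(t_i)$ steps below $z_i$. The indices at which $i$ is live form an interval. If the shadow of a descent meets $A_j$, then this descent is $A_i$ for some $i$ that is live at $j$, because $g$ is increasing.

Only $O(\log^*n)$ indices are live at any $j$. To see this, take a constant $t_0$ such that $g(t)\le\log^2t\le\sqrt t$ for all $t>t_0$. A live $i<j$ has $j-i\le g(t_i)$, so $O(1)$ live indices have $t_i\le t_0$. Suppose that $i<i'<j$ are live and $t_i>t_0$. The path from $z_i$ to the top of $A_j$ contains $t_{i'}$ cells of $A_{i'}$, so $t_{i'}\le g(t_i)\le\log^2t_i$. Starting from a value at most $n$, this can be repeated only $O(\log^*n)$ times before the value drops to $t_0$ or below.

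Combine the sets $E_i$ with the sets $F_i$ of Lemma~\ref{L:block}(ii), and note that $m\le h$. We obtain a list of $O(h)$ arcs, each with an interval of indices, with two properties. First, any arc blocking the apex of an arc of the route that belongs to $A_j$ is listed with an interval containing $j$. Second, each index lies in at most $c^*=O(c+\log^*n)$ of the intervals, where the positive integer $c^*$ can be chosen independently of $y$.

Put $P=2c^*$, and treat the arcs in the order of Lemma~\ref{L:block}(i). Let $\tau(e)$ be the least integer above $\tau(e^+)$ that is not congruent modulo $P$ to the step of any arc blocking the apex of $e$. If $e^+$ does not exist, use $0$ in place of $\tau(e^+)$. At most $c^*$ residues are excluded, so $\tau(e)$ is well defined.

Let $T$ be the largest step on the route of $y$. Assign the steps in $(\tau(e^+),\tau(e)]$ to $e$, for each arc $e$ of the route. At most $h$ of the $T$ steps are used by the route. Each of the others was excluded by a listed arc. If the interval of a listed arc corresponds to $T'$ consecutive steps, it excludes at most $1+T'/P$ of them. Hence
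\[
T\le O(h)+c^*T/P=O(h)+T/2,
\]
and $T=O(h)$.

Give the link from the host of the root to the sink step $0$ and a class of its own. By Lemma~\ref{L:feasible}, the links with the same class and the same step modulo $P$ are feasible. Reverse time, split the steps into slots by class, and reduce the links to a spanning tree, all as at the end of the proof of Proposition~\ref{P:batch}. Repeating the result every $P$ steps gives the required coloring schedule.
\end{proof}

\section{Conclusion}

Under global power control in the plane, the pairs of rate and latency that a network can achieve are described, up to constant factors, by the ranks and lengths of its plans. Shortest plans can be computed efficiently. When the diversity is polynomial, the two objectives do not conflict beyond constant factors.

Several questions remain. The construction is centralized, and its constants are large. It assumes that any two nodes can communicate with enough power; under a power limit, the hop distance to the sink becomes a further lower bound on the latency. We have also not determined the trade-off for oblivious power schemes.

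\appendix

\section{Power Assignment}\label{S:power}

The argument is due to Kesselheim~\cite{K11}. We include it because our links are ordered by upper bounds on their lengths, and this order may differ from the order by length.

\begin{proof}[Proof of Lemma~\ref{L:power}]
Define in turn
\[
U_j=N+1+\sum_{t<j}\frac{P_t}{d_{tj}^\alpha},\qquad P_j=2\beta\lambda_j^\alpha U_j.
\]
Let $S_i=P_i/l_i^\alpha$ and $V_i=\sum_{j>i}P_j/d_{ji}^\alpha$. The noise and interference at link $i$ total at most $U_i+V_i$, and $U_i\le S_i/(2\beta)$. It remains to show that $V_i\le S_i/(2\beta)$.

For $j>\max\{t,i\}$, the hypothesis gives $l_j\le d_{ji}$. So $d_{ti}\le d_{tj}+l_j+d_{ji}\le3\max\{d_{tj},d_{ji}\}$, and hence
\[
\sum_{j>\max\{t,i\}}\frac{\lambda_j^\alpha}{d_{tj}^\alpha d_{ji}^\alpha}
\le\frac{3^\alpha}{d_{ti}^\alpha}\sum_{j>\max\{t,i\}}\Big(\frac{\lambda_j^\alpha}{d_{tj}^\alpha}+\frac{\lambda_j^\alpha}{d_{ji}^\alpha}\Big)
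\le\frac{2\cdot3^\alpha\eta}{d_{ti}^\alpha}.
\]
Substitute the definition of $P_j$ into $V_i$ and exchange the sums. With $t$ ranging over all links, including $i$, this gives
\[
V_i\le2\beta\eta(N+1)+4\beta\,3^\alpha\eta\sum_t\frac{P_t}{d_{ti}^\alpha}\le\frac{U_i+S_i+V_i}{2\beta+2}.
\]
Therefore $V_i\le(U_i+S_i)/(2\beta+1)\le S_i/(2\beta)$.
\end{proof}

\end{document}
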